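# Error rates of Rényi objective functions for rectified linear-nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the relevant dimension of a linear-nonlinear Poisson neuron can be found when its firing rate is zero below a threshold and grows as a power $\gamma$ above it. Stimuli are independent and may be non-Gaussian, with a light-tailed density that is positive near the threshold. For fixed stimulus dimensionality $D$ and a known nonlinearity, we find the exact rate of convergence for every Rényi order $\alpha>0$ and every $\gamma>0$. Information maximization is the only order that attains the optimal rate for all $\gamma$, and its advantage over least squares can be unbounded. With $N$ spikes, the ratio of squared errors is of order $\ln N$ for a half-wave rectifier and $N^{1/3}/\ln^2N$ for a square-root onset. For $\gamma<1$ and all $N\ge D$, we prove that no method can guarantee a squared error of smaller order than $(D/N)^{2/(1+\gamma)}$. This bound can be reached without knowing the nonlinearity. A convex program attains it for white Gaussian stimuli and a positive threshold. For general stimuli, a two-bin Rényi divergence of small order attains it up to a logarithmic factor.

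## 1 Introduction

In the linear-nonlinear model, a neuron responds to a stimulus $\mathbf s\in\mathbb R^D$ through its projection on a unit vector $\hat e$. A common choice of nonlinearity is a rectified power law, for which the spike count $y$ in a frame is Poisson with mean

$$g(x)=A\,x_+^{\gamma},\qquad x=\hat e\cdot\mathbf s-\theta. \tag{1}$$

Here $x_+=\max(x,0)$, and $\gamma=0$ denotes a step. The exponent is $1$ for half-wave rectification, $2$ for half-squaring [1], and $1/2$ for the onset of firing in type I neurons [2].

The vector $\hat e$ can be estimated by maximizing a divergence between the spike-triggered and raw distributions of projections [3, 4]. Sharpee [5] compared Rényi divergences of all orders $\alpha$, including information ($\alpha=1$) and least squares ($\alpha=2$). With $N$ spikes, the squared error was found to be $\mathrm{Tr}'[BH^{-2}]/N$, where $H$ is the Hessian of the objective and $B/N$ is the covariance of its gradient. Information gives the smallest coefficient. Later work developed this comparison [6] and identified information maximization with Poisson maximum likelihood [7].

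In this theory the choice of objective changes only a constant. However, $H$ and $B$ are integrals of $g^{\alpha-2}g'^2$ and $g^{2\alpha-3}g'^2$, and either can diverge for the model (1). For information, both diverge already for the half-wave rectifier.

Likelihood methods are known to converge unusually fast at such singularities. Squared errors of order $1/(N\ln N)$ and $N^{-2/(1+\gamma)}$ are classical for a scalar shift [8, 9]. The second rate also occurs for Poisson intensities [10] and in regression with one-sided errors [11]. Least squares at a cusp has been studied with additive noise [12]. The dependence on $D$ is known for learning noiseless half-spaces [13], which corresponds to $\gamma=0$.

Here we carry out the comparison for the whole Rényi family. For fixed $D$, a known nonlinearity and the stimuli of Section 2, the squared error is $N^{-\kappa}$, up to logarithms that we also determine, with

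$$\kappa=\frac{\max\{\alpha\gamma,\ 1\}}{\max\{\alpha\gamma,\ (1+\gamma)/2\}}. \tag{2}$$

We first show that for $\gamma<1$ the $1/N$ law can be beaten even when the nonlinearity is unknown. We then prove a lower bound for all methods, including its dependence on $D$. Finally we derive Eq. (2) and identify the orders that reach the bound.

## 2 Rényi Divergences as Objective Functions

The data are $T$ independent pairs $(\mathbf s_t,y_t)$, with $D\ge2$, and $N=T\,\mathbb Ey$ is the expected number of spikes. Throughout, the stimulus distribution $P$ satisfies two conditions for some $K\ge1$.

**(S1)** The projection of $\mathbf s$ on any plane through the origin has density at most $K\exp(-|z|/K)$ at the point $z$.

**(S2)** For every unit vector $\mathbf w\perp\hat e$, the density of $(\hat e\cdot\mathbf s,\mathbf w\cdot\mathbf s)$ is at least $1/K$ within distance $1/K$ of $(\theta,0)$.

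Standard white Gaussian stimuli satisfy both, with $K$ depending only on $\theta$. Any density that has an exponential envelope and is bounded below near $\theta\hat e$ satisfies them for some $K$. We write $c,C$ for positive constants that may change from line to line.

Suppose that the projections on a unit vector $\mathbf v$ are binned, and that bin $j$ holds fractions $p_j$ of the frames and $q_j$ of the spikes. The objective of [5] is

$$F^{(\alpha)}[\mathbf v]=\frac1{\alpha-1}\sum_j p_j^{1-\alpha}q_j^{\alpha}. \tag{3}$$

It can also be obtained by fitting a trial nonlinearity $h$ with the power divergence criterion of Basu et al. [14],

$$L^{(\alpha)}[\mathbf v,h]=\sum_t\Big[\frac{\alpha}{\alpha-1}\,y_t\,h(\mathbf v\cdot\mathbf s_t)^{\alpha-1}-h(\mathbf v\cdot\mathbf s_t)^{\alpha}\Big]. \tag{4}$$

For $\alpha=1$ the summand is $y\ln h-h$. The best constant value of $h$ in a bin is the mean count in that bin. Substituting it gives (3) up to a positive factor independent of $\mathbf v$, and gives the information when $\alpha=1$ [7].

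Section 3 uses the histogram form (3). Section 5 uses (4) with the true nonlinearity, so that binning plays no part in the comparison. For white Gaussian stimuli, this fit has the same matrices $B$ and $H$ as in [5] whenever they are finite.

The divergent integrals will be replaced by

$$J_\beta(t)=1+\int_t^1x^{\beta-2}\,dx,\qquad 0<t\le1.$$

This is of order $t^{\beta-1}$ for $\beta<1$, of order $1+\ln(1/t)$ for $\beta=1$, and of order $1$ for $\beta>1$. For $\beta\ge0$ we have $J_\beta(t)\ge t^{\beta-1}$, and hence $tJ_\beta(t)$ is nondecreasing.

We also need to bound the number of frames near the threshold. Let $P(x)$ be the density of $x$. Let $r\ge1$ be a function of $\mathbf s$ with $P(x)\,\mathbb E[r^k|x]\le C_k$ for all $k$. Then

$$\mathbb E\big[r^k;\ |x|\le tr\big]\le\int\min\{C_k,\ C_{k+2}t^2/x^2\}\,dx\le Ct. \tag{5}$$

## 3 Illustration for a model cell with unknown nonlinearity

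We begin with two estimators that know neither the nonlinearity nor the threshold. In this section a frame counts once if it elicits any spikes. Let $Q$ be the distribution of such frames and $n$ their expected number. For some $0\le\gamma\le1$, we assume only that

$$\frac{dQ}{dP}=0\ \text{ for }x\le0,\qquad \frac{dQ}{dP}\ge\frac{\min(x,1)^\gamma}{K}\ \text{ for }x>0. \tag{6}$$

The model (1) with $A\le1$ satisfies (6) after $K$ is enlarged, and has $cN\le n\le N$. Constants in this section depend only on $K$.

Let $U_*=\{x>0\}$. For any set $E\subset U_*$ and $0<t\le1$, splitting at $x=t$ gives $P(E)\le Ct+KQ(E)/t^\gamma$. Optimizing over $t$,

$$P(E)\le C\,Q(E)^{1/(1+\gamma)}. \tag{7}$$

Next, every half-space $U$ with inward unit normal $\mathbf v$ satisfies

$$P(U\triangle U_*)\ge c\,|\mathbf v-\hat e|. \tag{8}$$

To see this, project on a plane containing $\hat e$ and $\mathbf v$. Translate $U$ until its boundary passes through the center of the disc in (S2). The translate differs from $U_*$ on two sectors, each of angle at least $|\mathbf v-\hat e|$. Since $U$ either contains the translate or is contained in it, one of these sectors lies in $U\triangle U_*$.

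**A convex program.** Suppose that the stimuli are standard white Gaussian and $\theta>0$. Let $\mathbf m$ be the point nearest to the origin in the convex hull of the spike-triggered frames, and put $\hat v=\mathbf m/|\mathbf m|$. If there are no spikes, choose $\hat v$ arbitrarily. The hull lies in $U_*$, so every spike-triggered frame satisfies $\hat v\cdot\mathbf s\ge|\mathbf m|>\theta$.

We use the leave-one-out argument for support vectors [15]. Among $k+1$ independent draws from $Q$, the nearest point is a convex combination of at most $D+1$ draws. Removing any other draw leaves it unchanged. By symmetry, the estimate from $k$ draws therefore satisfies

$$\mathbb E\,Q(\hat v\cdot\mathbf s\le\theta)\le\frac{D+1}{k+1}.$$

Averaging over the binomial number $k$ bounds the right side by $(D+1)/n$.

Put $U=\{\hat v\cdot\mathbf s>\theta\}$. Rotational invariance gives $P(U)=P(U_*)$, so $P(U\triangle U_*)=2P(U_*\setminus U)$. Equations (7) and (8) now give $\mathbb E|\hat v-\hat e|^{1+\gamma}\le CD/n$.

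**A histogram with two bins.** For general stimuli, maximize (3) over $\mathbf v$ and a single bin edge, with $0<\alpha\le1/4$. Let $U$ be the bin whose fractions satisfy $q\ge p$, and let $\hat v$ be its inward normal. Put $\tau=D\ln T/n$. We may assume that $\tau$ is small, since otherwise the bound we seek is trivial.

For a class of events of VC dimension $O(D)$, the relative deviation inequalities [16] give the following with probability at least $1-1/T$. For every event in the class, its probability and its empirical frequency are each at most twice the other plus $CD\ln T/T$.

Apply this to half-spaces, to their differences with $U_*$, and to the intersections of these sets with $\{y\ge1\}$. The empirical distributions $P_T,Q_T$ then satisfy

$$P\le2P_T+C\tau,\qquad P_T\le2P+C\tau,\qquad Q\le C(Q_T+\tau)$$

on all such sets. In particular, $p_*=P_T(U_*)$ lies in $[c,1-c]$.

Let $\epsilon=1-q$ be the fraction of spike-triggered frames outside $U$. Comparing the objective at $U$ with its value at $U_*$ gives

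$$p^{1-\alpha}(1-\epsilon)^\alpha+(1-p)^{1-\alpha}\epsilon^\alpha\le p_*^{1-\alpha}\le1-c. \tag{9}$$

Since $q\ge p$, the left side is at least $p+(1-p)\epsilon^\alpha$. Hence $p\le1-c$ and $\epsilon\le(1-c)^{1/\alpha}$.

Put $m=(\epsilon+\tau)^{1/(1+\gamma)}$. By (7), both $P(U_*\setminus U)$ and $P_T(U_*\setminus U)$ are at most $Cm$, so $p\ge p_*-Cm$. The first term of (9) is then at least $p_*^{1-\alpha}-Cm$, which forces $\epsilon^\alpha\le Cm$.

If $\epsilon>\tau$, this implies $\epsilon^{1/4}\le C\epsilon^{1/2}$, so $\epsilon$ exceeds a constant independent of $\alpha$. That contradicts $\epsilon\le(1-c)^{1/\alpha}$ once $\alpha$ is below some $\alpha_0(K)>0$. Thus $\epsilon\le\tau$.

Equation (9) now gives $p\le p_*/(1-\epsilon)\le p_*+C\tau$. Therefore

$$P_T(U\setminus U_*)=p-p_*+P_T(U_*\setminus U)\le C\tau^{1/(1+\gamma)}.$$

Passing back to $P$ and using (8) completes the proof of the following result.

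**Theorem 1.** *Assume (S1), (S2) and (6). There are $C$ and $\alpha_0>0$, depending only on $K$, with these properties.*

*(a) For standard white Gaussian stimuli and $\theta>0$, the convex hull estimator satisfies $\mathbb E|\hat v-\hat e|^{1+\gamma}\le CD/n$.*

*(b) For $0<\alpha\le\alpha_0$, the two-bin estimator satisfies $|\hat v-\hat e|^2\le C(D\ln T/n)^{2/(1+\gamma)}$ with probability at least $1-1/T$.*

## 4 A Lower Bound for All Methods

We next ask how much further the error could be reduced, even by a method that knows $A,\theta,\gamma$ and $P$. Consider the model (1) with $\gamma\ge0$ and $N\ge D$, and define $\delta_*\in(0,1]$ by

$$\delta_*^2J_\gamma(\delta_*)=D/N. \tag{10}$$

Draw the relevant dimension as $\mathbf v=\mathbf w+\sqrt{1-|\mathbf w|^2}\,\hat e$, with $\mathbf w$ uniform in the ball of radius $\delta_*/2$ orthogonal to $\hat e$. Then $|\mathbf v-\hat e|\le\delta_*$, and any ball of radius $\varepsilon\delta_*$ has prior probability at most $(2\varepsilon)^{D-1}$. For $\varepsilon\le1/4$, Fano's inequality [17] gives

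$$\Pr\big(|\hat v-\mathbf v|\le\varepsilon\delta_*\big)\le\frac{I+\ln2}{(D-1)\ln[1/(2\varepsilon)]}, \tag{11}$$

where $I$ is the mutual information between $\mathbf v$ and the data.

The Kullback-Leibler divergence between two candidate neurons can be infinite, because one fires where the other is silent. We therefore compare each of them with a reference neuron that fires weakly below threshold. With $x=\hat e\cdot\mathbf s-\theta$, its mean count is

$$\lambda_0=\begin{cases}A(x+\delta_*)^\gamma,&x\ge0,\\ A\delta_*^\gamma(1+|x|/\delta_*)^{-2},&x<0.\end{cases}$$

Put $u=\mathbf v\cdot\mathbf s-\theta$ and $\lambda=Au_+^\gamma$. Mutual information is at most the average divergence from any fixed reference. The divergence between Poisson laws with means $\lambda$ and $\lambda_0$ is at most $(\lambda-\lambda_0)^2/\lambda_0$. Hence

$$I\le T\sup_{\mathbf v}\mathbb E\big[(\lambda-\lambda_0)^2/\lambda_0\big]. \tag{12}$$

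Let $r$ be one plus the length of the projection of $\mathbf s$ on the plane of $\hat e$ and $\mathbf v$. Then $|u-x|\le\delta_*r$. By (S1), $P(x)\mathbb E[r^k|x]\le C_k\exp(-|x+\theta|/C)$, with constants independent of $D$.

For $x\ge0$, use the inequality $|t_+^\gamma-1|\le C(|t-1|+|t-1|^k)$ with $k=\max(1,\gamma)$ and $t=u/(x+\delta_*)$. It gives $|\lambda-\lambda_0|\le CA\delta_*r^k(x+\delta_*)^{\gamma-1}$. This region therefore contributes at most $CA\delta_*^2J_\gamma(\delta_*)$ to the expectation in (12).

For $x<0$, bound the integrand by $\lambda_0+\lambda^2/\lambda_0$. The first term contributes at most $CA\delta_*^{1+\gamma}$. The second vanishes unless $|x|\le\delta_*r$, and is then at most $4A\delta_*^\gamma r^{2\gamma+2}$. By (5), it also contributes at most $CA\delta_*^{1+\gamma}$.

Since $\delta_*^{1+\gamma}\le\delta_*^2J_\gamma(\delta_*)$, and (S2) gives $TA\le CN$, we conclude that $I\le CD$.

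For $\gamma=0$ the calculation bounds the expectation in (12) by $CA\delta_*$, uniformly in $\theta$ and using only (S1). A bounded nondecreasing nonlinearity is a constant plus a positive mixture of steps. The function $(\lambda-\lambda_0)^2/\lambda_0$ is jointly convex and homogeneous of degree one. Mixing the reference neurons in the same way therefore gives $I\le CT\delta_*\sup g$ for any $\delta_*\le1$. Substituting these bounds in (11) proves the following.

**Theorem 2.** *Assume (1), (S1), (S2) and $N\ge D$. For every estimator and every $0<\varepsilon\le1/4$, there is a relevant dimension $\mathbf v$ within $\delta_*$ of $\hat e$ under which*

$$\Pr\big(|\hat v-\mathbf v|\le\varepsilon\delta_*\big)\le\frac{C}{\ln(1/\varepsilon)},\qquad 
\delta_*^2\asymp\begin{cases}(D/N)^{2/(1+\gamma)},&\gamma<1,\\ D/[N(1+\ln(N/D))],&\gamma=1,\\ D/N,&\gamma>1.\end{cases}$$

*The constants depend only on $K,\theta,\gamma$. For any bounded nondecreasing nonlinearity $g$, the same probability bound holds with $\delta_*=D/(T\sup g)$, provided this is at most one.*

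For $\gamma<1$ and $A\le1$, Theorem 1(a) is therefore optimal jointly in $D$ and $N$, and Theorem 1(b) is optimal up to its logarithm. No bounded monotone neuron allows a guaranteed squared error of smaller order than $(D/N)^2$.

## 5 Comparison of Rényi Orders with Finite Data

We now fix $D,P,A,\theta$ and $\alpha,\gamma>0$, and let $T\to\infty$. Constants may depend on all the fixed quantities. The estimate $\hat v$ maximizes (4) over unit vectors, with $h(z)=A(z-\theta)_+^\gamma$. Write

$$a=\alpha\gamma,\qquad b=(\alpha-1)\gamma,\qquad H=J_a,\qquad B=J_{a+b}.$$

The functions $H$ and $B$ are scalar, truncated versions of the two integrals in [5]. We will show that the error has order $\delta$, defined by

$$\delta^2=\frac{B(\eta)}{T\,H(\delta)^2},\qquad \eta=T^{-1/(1+\gamma)}. \tag{13}$$

Thus the formula of [5] holds in order of magnitude once two different cutoffs are introduced. The gradient variance is cut off at $\eta$, the typical distance from the threshold to the nearest spike. The Hessian is cut off at the error itself.

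**Preliminaries.** Put $\sigma=\sqrt{TB(\eta)}=T\delta H(\delta)$ and $\mu=\min(a,1/2)$. The explicit form of $J_\beta$ gives, for large $T$,

$$\frac{tH(t)}{t'H(t')}\le C\Big(\frac t{t'}\Big)^{\mu}\quad(t\le t'\le1),\qquad T\eta^a=\sqrt{T\eta^{a+b-1}}\le C\sigma. \tag{14}$$

We will also use

$$\delta\le C\eta\quad\text{if } a+b<1\text{ or }b\le0. \tag{15}$$

In the first case $\delta H(\delta)\asymp\eta^a\le\eta H(\eta)$. In the second, $B(\eta)\le\eta^bH(\eta)$, so $(\delta H(\delta))^2\le\eta^{1+a}H(\eta)\le(\eta H(\eta))^2$. In both cases (14) gives (15).

Up to constants, a frame with $u=\mathbf v\cdot\mathbf s-\theta$ contributes to (4) the amount

$$\ell(u,y)=y\,\phi(u)-Au_+^a/a.$$

For $u>0$, $\phi(u)$ equals $u^b/b$, or $\ln u$ when $b=0$. For $u\le0$ it equals $0$ if $b>0$ and $-\infty$ otherwise, with $0\cdot(-\infty)=0$. The function $\phi$ is nondecreasing. The conditional mean $\mathbb E[\ell(u,y)|\mathbf s]$ has derivative $Au^{b-1}(x_+^\gamma-u^\gamma)$ for $u>0$, and is maximal exactly when $u_+=x_+$.

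The expected objective therefore has the unique maximizer $\hat e$, where it is finite. The summands are upper semicontinuous in $\mathbf v$ and have an integrable upper bound on the compact unit sphere. These are the conditions of Wald's theorem [18, Theorem 5.14], so $\hat v\to\hat e$ in probability.

Write $\Delta=\mathbf v-\hat e$, so that $\Delta\cdot\hat e=-|\Delta|^2/2$, and set

$$G(\Delta)=\sum_t\big[\ell(x_t+\Delta\cdot\mathbf s_t,y_t)-\ell(x_t,y_t)\big].$$

The maximizer $\hat\Delta$ satisfies $G(\hat\Delta)\ge0$.

Let $r=1+|\theta|+|\mathbf s|$ and $\xi=x/r\in[-1,1]$. By (S1), Eq. (5) applies. Summing it over dyadic intervals gives

$$\mathbb E[r^k\xi^{\beta-2};\,\xi>t]\le CJ_\beta(t),\qquad \mathbb E[r^k\xi^{\beta-1};\,0<\xi\le t]\le Ct^\beta. \tag{16}$$

The first bound holds for all real $\beta$ and the second for $\beta>0$. Condition (S2), with Markov's inequality for $r$, gives $c_0,x_0>0$ such that

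$$P(x)\Pr\big(|\mathbf w\cdot\mathbf s|\ge c_0,\ r\le1/c_0\,\big|\,x\big)\ge c_0 \tag{17}$$

for $0<x<x_0$ and every unit $\mathbf w\perp\hat e$. We also require $Ax_0^\gamma\le1/2$.

**Frames far from the threshold.** For a small cutoff $\rho$, split $G=G_{\rm far}+G_{\rm near}$ according to whether $\xi>\rho$. With primes denoting derivatives in $u$, define

$$S(\rho)=\sum_{\xi>\rho}(y-Ax^\gamma)x^{b-1}\mathbf s,\qquad W=\sum_{\xi>\rho}\ell''(x,y)\,\mathbf s\mathbf s^T,\qquad V=\sum_{\xi>\rho}(y+x^\gamma)x^{b-2}r^2 .$$

If $R\ge2$ and $|\Delta|\le\rho/R$, then $|u-x|\le x/R$ on these frames. Since $\ell''(u,y)=(b-1)yu^{b-2}-(a-1)Au^{a-2}$, Taylor's formula gives

$$G_{\rm far}(\Delta)\le\Delta\cdot S(\rho)+\tfrac12\Delta^TW\Delta+(C/R)|\Delta|^2V,$$

with $C$ independent of $R$.

By (16), $\mathbb E|S(\rho)|^2\le CTB(\rho)$ and $\mathbb EV\le CTH(\rho)$. Also $\mathbb E[\ell''(x,y)|\mathbf s]=-\gamma Ax^{a-2}$. Because $\Delta$ is nearly orthogonal to $\hat e$, Eq. (17) gives $\Delta^T(\mathbb EW)\Delta\le-cTH(\rho)|\Delta|^2$.

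The variances of $V$ and of the entries of $W$ are at most

$$CTJ_{a+b-2}(\rho)\le CT\rho^{-1-\gamma}H(\rho)^2.$$

Here we used $x^{a+b-4}=x^{a-2}x^{a-1}x^{-1-\gamma}$ and $x^{a-1}\le H(\rho)$ on $[\rho,1]$.

Now fix $R$ large. By Chebyshev's inequality, with probability at least $1-C(\eta/\rho)^{1+\gamma}$,

$$G_{\rm far}(\Delta)\le|\Delta|\,|S(\rho)|-cTH(\rho)|\Delta|^2\quad\text{for all }|\Delta|\le\rho/R. \tag{18}$$

**Frames near the threshold.** Let $|\Delta|\le d$ and $\rho=Rd$, with $d\ge\eta$ small. Frames with $\xi<-d$ contribute zero, so only those with $|\xi|\le Rd$ matter. Fix $p\in(1,2]$ with $\gamma+pb>0$, which is possible because $\gamma+b=a>0$. We claim that for every $\varepsilon>0$,

$$\Pr\Big(\sup_{|\Delta|\le d}G_{\rm near}(\Delta)>\varepsilon Td^{1+a}\Big)\le C_\varepsilon(\eta/d)^{(1+\gamma)(p-1)}. \tag{19}$$

For $0<\zeta<1$, cover $\{|\Delta|\le d\}$ by balls of radius $\zeta d$ with centers $\Delta_j$ in that set. Their number can be bounded in terms of $\zeta$ and $D$. For the $j$th ball, put

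$$\bar u=(x+\Delta_j\cdot\mathbf s)_++\zeta dr.$$

Throughout this ball, $\bar u-2\zeta dr\le u_+\le\bar u$ and $\zeta dr\le\bar u\le Cdr$. Since $\phi$ is nondecreasing, the contribution of a frame is at most

$$Z=\big[\ell(\bar u,y)-\ell(x,y)+C\zeta^{\mu}(dr)^a\big]\,\mathbf 1\{|\xi|\le Rd\}.$$

The conditional mean of $\ell(\bar u,y)-\ell(x,y)$ is nonpositive. Thus $\mathbb EZ\le C\zeta^\mu d^{1+a}$, and we choose $\zeta$ to make this at most $\varepsilon d^{1+a}/2$.

For $x>0$, scaling gives $|\phi(\bar u)-\phi(x)|\le C_\zeta(dr)^b(1+|\phi(\xi/d)|)$. Moreover, $\mathbb E[y^p|\mathbf s]\le C\xi_+^\gamma r^{2\gamma}$, and $t^\gamma(1+|\phi(t)|)^p$ is bounded on $(0,R]$. By (5),

$$\mathbb E|Z|^p\le C_\zeta\big(d^{1+\gamma+pb}+d^{1+pa}\big)\le C_\zeta d^{1+\gamma+pb}.$$

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum X_t|^p\le2\sum\mathbb E|X_t|^p$ for independent centered variables and $1\le p\le2$. Combined with Markov's inequality and a union bound over the balls, it proves (19).

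**Upper bound on the error.** Consider the shell $d/2<|\Delta|\le d$. We have $H(Rd)\ge H(d)/R$, $d^{1+a}\le d^2H(d)$ and $B(Rd)\le B(\eta)$. Use (18), Eq. (19) with a small fixed $\varepsilon$, and Chebyshev's inequality for $S(Rd)$. They show that $G<0$ on the whole shell, except with probability at most

$$C\Big(\frac\eta d\Big)^{(1+\gamma)(p-1)}+C\Big(\frac{\delta H(\delta)}{dH(d)}\Big)^2.$$

Sum over $d=2^jM\max(\delta,\eta)$, $j\ge1$, up to a small constant. By (14), the sum tends to zero as $M\to\infty$, uniformly in $T$. Together with consistency, this gives $|\hat\Delta|=O_P(\max(\delta,\eta))$.

If $a<1$, then (14) implies $\delta\ge c\eta$, and the upper bound follows.

If $a\ge1$, it remains to consider $|\Delta|\le M\eta$. Take $\rho=RM\eta$, so that (18) fails with probability at most $CM^{-1-\gamma}$. Frames with $x\le0$ contribute at most zero. For $0<\xi\le\rho$,

$$\ell(u,y)-\ell(x,y)\le C|\Delta|\,r\big[y\,x^{b-1}+y\,(\rho r)^{b-1}+x^{a-1}\big].$$

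Indeed, for $u>x$ only the first term of $\ell$ increases, and we bound its derivative. For $u<x$ only the second term increases, and $x^a-u_+^a\le Cx^{a-1}(x-u)$.

By (16) and (14), these bounds sum to $|\Delta|$ times a variable with mean at most $CT\rho^a\le C_M\sigma$. Hence, on the event (18),

$$G(\Delta)\le O_P(\sigma)|\Delta|-c_MTH(\eta)|\Delta|^2 .$$

For $a\ge1$ we have $H(\eta)\asymp H(\delta)$, since both are of order $1$ or both are of order $\ln T$. It follows that $|\hat\Delta|=O_P(\delta)$ in all cases.

**Lower bound on the error.** Set $d=\varepsilon\delta$ and $\rho=2d$, with $\varepsilon$ small. Let $S_\perp$ be the component of $S(2d)$ orthogonal to $\hat e$. We show that $G$ is nearly linear for $|\Delta|\le d$, with a slope too large for its maximum to lie in $|\Delta|\le d/2$.

Taylor's formula, together with $|S(2d)|\le CV$ and $|\Delta\cdot\hat e|\le d^2$, gives

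$$|G_{\rm far}(\Delta)-\Delta\cdot S_\perp|\le Cd^2V.$$

If $b>0$, a frame with $|\xi|\le2d$ contributes at most $C[y(dr)^b+(dr)^a]$ in absolute value. The sum of these bounds has mean at most $CTd^{1+a}$.

If $b\le0$, then by (15) the probability that any such frame has a spike is at most $CTd^{1+\gamma}\le C\varepsilon^{1+\gamma}$. When none does, the same bound holds without the term in $y$.

Apart from this exceptional event, the total remainder is bounded by a variable with mean at most $CTd^2H(d)\le C\varepsilon^\mu d\sigma$. Thus, with probability at least $1-C\varepsilon^{\mu/2}$,

$$\sup_{|\Delta|\le d}|G(\Delta)-\Delta\cdot S_\perp|\le\varepsilon^{\mu/2}d\sigma. \tag{20}$$

Some unit vector with $|\Delta|=d$ has $\Delta\cdot S_\perp\ge\frac34d|S_\perp|$. Every vector with $|\Delta|\le d/2$ has $\Delta\cdot S_\perp\le\frac12d|S_\perp|$. Put $\omega=8\varepsilon^{\mu/2}$. Then (20) forces $|\hat\Delta|>d/2$ whenever $|S_\perp|>\omega\sigma$.

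To show that this last event is likely, we use Esseen's inequality [20]. For independent copies $X_t,X'$ of a variable $X$, and any $L>0$,

$$\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\le L\Big)\le C\Big(T\,\mathbb E\min\{1,(X-X')^2/L^2\}\Big)^{-1/2}.$$

Take $L=\omega\sigma$, and let $X$ be a summand of $\mathbf w\cdot S(2d)$ for a fixed unit $\mathbf w\perp\hat e$. The copy $X'$ vanishes with probability at least $\Pr(x<0)>0$. Restricting $X$ to $y=1$ and the event in (17), the quantity in parentheses on the right is at least

$$cT\int_{2d/c_0}^{x_0}x^\gamma\min\Big\{1,\frac{x^{2b-2}}{\omega^2\sigma^2}\Big\}\,dx. \tag{21}$$

Suppose that $a+b<1$. Then $\sigma\asymp\eta^{b-1}$, and $d\le C\varepsilon\eta$ by (15). For any $M\ge1$, the interval $[M\eta,2M\eta]$ contributes at least $cM^{1+\gamma}\min\{1,M^{2b-2}/\omega^2\}$. This equals $cM^{1+\gamma}$ once $\varepsilon$ is small enough.

Suppose instead that $a+b\ge1$. For $\eta\le x\le1$ we have $x^{2b-2}\le1+T\eta^{a+b-1}=o(\sigma^2)$. For large $T$, the minimum in (21) is therefore its second entry on this range. Also $B(\max(\eta,2d/c_0))\asymp B(\eta)$, since both are of order $1$ or both are of order $\ln T$. So (21) is at least $c/\omega^2$.

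In either case (21) diverges when $T\to\infty$ and then $\varepsilon\to0$. Hence $\Pr(|\hat\Delta|\le\varepsilon\delta/2)$ tends to zero in the same limit. Since $N$ is proportional to $T$, solving (13) gives the main result.

**Theorem 3.** *Assume (1), (S1) and (S2), and fix the neuron, the stimulus distribution and $\alpha,\gamma>0$. Let $\hat v$ maximize (4) with the true nonlinearity. As $N\to\infty$, both $|\hat v-\hat e|/\delta$ and its reciprocal are bounded in probability, where $\delta^2$ has the following order.*

| | $(2\alpha-1)\gamma<1$ | $(2\alpha-1)\gamma=1$ | $(2\alpha-1)\gamma>1$ |
|---|---|---|---|
| $\alpha\gamma<1$ | $N^{-2/(1+\gamma)}$ | $(\ln N/N)^{2/(1+\gamma)}$ | $N^{-1/(\alpha\gamma)}$ |
| $\alpha\gamma=1$ | $N^{-2/(1+\gamma)}/\ln^2N$ | $1/(N\ln N)$ | $1/(N\ln^2N)$ |
| $\alpha\gamma>1$ | $N^{-2\alpha\gamma/(1+\gamma)}$ | $\ln N/N$ | $1/N$ |

The analysis in [5] corresponds to the lower right entry. Comparing the table with Theorem 2 shows exactly which orders reach the optimal rate.

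- For $\gamma<1$, they are the orders $\alpha<(1+\gamma)/(2\gamma)$.
- For $\gamma>1$, they are the orders $\alpha>(1+\gamma)/(2\gamma)$.
- For $\gamma=1$, only $\alpha=1$ does. Every other order loses a factor $\ln N$.

Information is thus optimal in rate for every $\gamma>0$, and the half-wave rectifier alone distinguishes it from all other orders.

Least squares is optimal in rate for $\gamma<1/3$ and for $\gamma>1$, but not for $1/3\le\gamma\le1$. Its loss is greatest for the square-root onset. There its squared error has order $1/(N\ln^2N)$, compared with $N^{-4/3}$ for information.

## 6 Conclusions

For rectified power-law neurons, the objective function can determine the rate at which the relevant dimension is recovered. With a known nonlinearity and fixed dimensionality, the constant-factor advantage of information over least squares found in [5] can grow to order $N^{1/3}/\ln^2N$. This is the largest gap within the family (1), and no other method, whether or not it is based on a divergence, can guarantee a better rate than information maximization.

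For $\gamma<1$, the optimal rate does not require knowledge of the nonlinearity. A convex program attains it, with the correct dependence on $D$, for white Gaussian stimuli and a positive threshold. A two-bin Rényi objective attains it up to a logarithm under (S1) and (S2).

All our upper bounds use the absence of spikes below threshold, and Theorem 3 does not cover histograms with many bins. We also leave open whether the logarithmic gain for a linear onset can be kept when the rest of the nonlinearity is unknown.
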